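\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bveps}{\bm{\varepsilon}}
\newcommand{\hbbeta}{\widehat{\bm{\beta}}}
\newcommand{\tbbeta}{\widetilde{\bm{\beta}}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\refit}{\widehat{\bm{\beta}}_{\mathrm{refitted}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cE}{\mathcal{E}}

\title{Thresholded Regression and Its Shrinkage Effect: A Short Proof}
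\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex penalties can recover a sparse regression model without biasing its large coefficients, but their global minimizers are awkward to analyze. For the hard-thresholding and $L_0$-penalties, Zheng, Fan and Lv (2014) proved model selection consistency and oracle inequalities under a robust spark condition. We give a short, self-contained proof of their theorem. The excess of the objective over its value at the oracle estimator is bounded below by a sum with one term per coordinate, and each term is positive unless that coordinate agrees with the oracle. No preliminary property of the minimizer is needed. The proof keeps the original probability bound, halves the constants in the loss bounds, and removes the factor $\sqrt{2s+1}$ from the conditions on the signal strength and the regularization parameter, where $s$ is the true model size. We also derive the risk properties of the ridge-refitted estimator, making explicit a restriction on the signal size that is used in the original proof and cannot simply be omitted.
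\end{abstract}

\section{Introduction} \label{sec:intro}

When covariates outnumber observations, penalized least squares is a standard way to select a model and estimate its coefficients together. For the Lasso (Tibshirani, 1996), convexity leads to a concise theory, with oracle inequalities that carry a factor $\log p$ in the dimensionality $p$ (Bickel, Ritov and Tsybakov, 2009). Penalties that level off, such as the SCAD (Fan and Li, 2001) and the MCP (Zhang, 2010), can avoid this factor when the signals are strong enough. The price is that first-order conditions no longer identify the global minimizer.

Zheng, Fan and Lv (2014), henceforth ZFL, analyzed the global minimizer for the hard-thresholding and $L_0$-penalties. Their main result, Theorem 1, gives exact support recovery and bounds on the prediction and estimation losses. Their Theorem 2 builds on it to describe the risks of a subsequent ridge regression. The proof of the main result has four stages. It shows that the nonzero components of a minimizer exceed the threshold, bounds the number of these components, excludes missed signals by contradiction, and then returns to the objective function to bound the losses. The counting stage brings in a factor $\sqrt{2s+1}$, where $s$ is the true model size. A factor of this order also appears in the conditions for exact recovery in Fan and Lv (2013) and Zheng, Lv and Lin (2017). One may ask whether the separate stages, and this factor, are needed.

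We show that they are not. ZFL compare the minimizer with the true coefficient vector, at which the gradient of the loss is nonzero on the true support. Every true coordinate can then gain a little by fitting noise, and these gains have to be added up and weighed against the penalty. At the oracle least-squares estimator this part of the gradient vanishes, so the comparison can be made one coordinate at a time. Using the oracle estimator as the reference point is an established idea; see Kim, Choi and Oh (2008) and Zhang and Zhang (2012). For the $L_0$-penalty, the optimality criterion that we reach is a sparse version of one due to Zhou, Pan and Xiu (2021). What we add is an elementary scalar bound that yields the criterion for both penalties in a single display. The rest of ZFL's theorem then follows from Gaussian union bounds and the normal equations. The same scalar bound controls the estimator when selection fails, which is what the risk calculations require.

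Section \ref{sec:model} introduces the estimator and the scalar bound. Section \ref{sec:main} states the results and relates them to earlier work. Section \ref{sec:example} gives an example concerning the optimal ridge parameter. The proofs are in the Appendix, and they use no result from the papers cited.

\section{Thresholded regression} \label{sec:model}

We work with the linear model
\begin{equation} \label{eq:model}
\by = \bX \bbeta_0 + \bveps,
\end{equation}
where $\bX = (\bx_1, \ldots, \bx_p)$ is a fixed $n \times p$ matrix with $n \geq 2$ and $\|\bx_j\|_2 = n^{1/2}$ for all $j$. Write $S = \supp(\bbeta_0)$, $s = |S|$ and $b_0 = \min_{j \in S} |\beta_{0,j}|$, with $b_0 = \infty$ if $s = 0$. Let $\bX_0$ consist of the columns of $\bX$ indexed by $S$. The objective function is
\begin{equation} \label{eq:Q}
Q(\bbeta) = (2n)^{-1} \|\by - \bX \bbeta\|_2^2 + \sum_{j=1}^p p_\lambda(|\beta_j|),
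\end{equation}
where $p_\lambda$ is the hard-thresholding penalty or the $L_0$-penalty,
\[
p_{H,\lambda}(t) = \tfrac12 \{\lambda^2 - (\lambda - t)_+^2\}, \qquad
p_{H_0,\lambda}(t) = \tfrac12 \lambda^2 1_{\{t \neq 0\}}, \qquad t \geq 0.
\]
Both vanish at zero and equal $\lambda^2/2$ for $t \geq \lambda$. We need just one more fact about them.

\begin{lemma} \label{lem:scalar}
For either penalty, any $a \in (0,1]$ and any $t \geq 0$,
\[
2 p_\lambda(t) \ \geq\ \lambda^2 - (\lambda - a t)_+^2 \ \geq\ 2 a \lambda t - a^2 t^2.
\]
\end{lemma}

The lemma amounts to the monotonicity of $p_{H,\lambda}$. Replacing $t$ by $at$ lowers the concavity of this penalty from $1$ to $a^2$, and we shall choose $a$ so that the curvature of the loss absorbs it. The first lower bound will serve the true covariates and the second the noise covariates.

\section{Global optimality and shrinkage effects} \label{sec:main}

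\subsection{Technical conditions} \label{sec:cond}

The definition and the three conditions in this subsection are those of ZFL.

\begin{definition}
Given $c > 0$, the robust spark $M$ of $\bX$ is the least number of columns of $n^{-1/2} \bX$ whose Gram matrix has an eigenvalue below $c^2$. We set $M = \infty$ if there are no such columns.
\end{definition}

The robust spark enters only through the inequality
\begin{equation} \label{eq:spark}
n^{-1/2} \|\bX \bdelta\|_2 \geq c \|\bdelta\|_2 \quad \text{whenever } \|\bdelta\|_0 < M.
\end{equation}
The estimator under study is
\begin{equation} \label{eq:est}
\hbbeta \in \mathop{\arg\min}_{\bbeta \in \mathbb{S}_{M/2}} Q(\bbeta), \qquad
\mathbb{S}_{M/2} = \{\bbeta \in \mathbb{R}^p : \|\bbeta\|_0 < M/2\}.
\end{equation}
A minimizer exists because $Q$ is lower semicontinuous and, by (\ref{eq:spark}), coercive on the closed set $\mathbb{S}_{M/2}$. Ties may be broken in any measurable way. If $c > 1$, then $M = 1$ and $\mathbb{S}_{M/2} = \{\mathbf{0}\}$, so we assume $c \leq 1$ throughout. Fix constants $c_2 \geq \sqrt{10}\,\sigma$ and $c_2' \geq \sqrt{2}\,\sigma$, with $\sigma$ as in Condition \ref{c1}, and put
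\[
\widetilde p = n \vee p, \qquad \eta = c_2 \sqrt{(\log \widetilde p)/n}, \qquad \eta' = c_2' \sqrt{(\log n)/n}.
\]

\begin{condition} \label{c1}
The error vector $\bveps$ has distribution $N(\mathbf{0}, \sigma^2 I_n)$, where $\sigma > 0$.
\end{condition}

\begin{condition} \label{c2}
The true model satisfies $s < M/2$, $s = o(n)$ and $b_0 > 4 c^{-2} \eta \sqrt{2s+1}$.
\end{condition}

\begin{condition} \label{c3}
The signal size $B = \|\bbeta_0\|_2$ is bounded away from zero, and there is a constant $c_3$ such that $n^{-1/2} \|\bX \bdelta\|_2 \leq c_3 \|\bdelta\|_2$ for all $\bdelta \in \mathbb{S}_{M/2}$.
\end{condition}

ZFL take the regularization parameter in the range
\begin{equation} \label{eq:oldrange}
c^{-1} \eta \sqrt{2s+1} < \lambda < c\, b_0/\sqrt{2}.
\end{equation}
Here and in Condition \ref{c2} we have used $c \leq 1$ to simplify their factors $1 \wedge \sqrt{c^2/2}$ and $\sqrt{16/c^2} \vee 1$. Our main theorem needs only $s < M/2$ and
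\begin{equation} \label{eq:range}
c^{-1} \eta < \lambda < c\, b_0 - \eta.
\end{equation}
This is a weaker requirement. Indeed, Condition \ref{c2} gives $\eta < c\, b_0/4$, so (\ref{eq:oldrange}) implies
$\lambda + \eta < (1/\sqrt2 + 1/4)\, c\, b_0 \leq c\, b_0$.

\subsection{Oracle inequalities and risk properties} \label{sec:results}

Let $\tbbeta$ be the oracle estimator, which equals $(\bX_0^T \bX_0)^{-1} \bX_0^T \by$ on $S$ and zero elsewhere. Define
\[
\pi_1 = \Big(\frac{2}{\pi}\Big)^{1/2} \frac{\sigma\, \widetilde p^{\,1 - c_2^2/(2\sigma^2)}}{c_2 (\log \widetilde p)^{1/2}}, \qquad
\pi_2 = \Big(\frac{2}{\pi}\Big)^{1/2} \frac{\sigma s\, n^{-c_2'^2/(2\sigma^2)}}{c_2' (\log n)^{1/2}}.
\]

\begin{theorem} \label{thm:main}
Suppose that Condition \ref{c1} holds, $s < M/2$, and $\lambda$ satisfies (\ref{eq:range}); in particular, it suffices to have Conditions \ref{c1}--\ref{c2} and (\ref{eq:oldrange}). Then on an event of probability at least $1 - \pi_1 - \pi_2$, all of the following are true for both penalties:
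\begin{itemize}
\item[\emph{(a)}] \emph{(Model selection consistency).} The minimizer in (\ref{eq:est}) is unique, $\hbbeta = \tbbeta$, and $\supp(\hbbeta) = \supp(\bbeta_0)$.
\item[\emph{(b)}] \emph{(Prediction loss).} $n^{-1/2} \|\bX(\hbbeta - \bbeta_0)\|_2 \leq c^{-1} c_2' \sqrt{s (\log n)/n}$.
\item[\emph{(c)}] \emph{(Estimation losses).} $\|\hbbeta - \bbeta_0\|_q \leq c^{-2} c_2' s^{1/q} \sqrt{(\log n)/n}$ for $1 \leq q \leq 2$, and the bound for $q = 2$ also applies to $\|\hbbeta - \bbeta_0\|_\infty$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} contains Theorem 1 of ZFL. The probability bound is the same, and the bounds in (b) and (c) are half of theirs. The range (\ref{eq:range}) is nonempty as soon as $b_0 > (c^{-1} + c^{-2}) \eta$, whatever the value of $s$. This order $\sqrt{(\log \widetilde p)/n}$ of signal strength is familiar from other work on concave regularization (Zhang, 2010; Zhang and Zhang, 2012). The proof applies unchanged to every penalty between $p_{H,\lambda}$ and $p_{H_0,\lambda}$, such as the capped $L_1$-penalty $\min(\lambda t, \lambda^2/2)$.

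The deterministic content of the proof is that $\tbbeta$ is the unique minimizer whenever
\begin{equation} \label{eq:gap}
c |\tbeta_j| > \lambda \ \text{ for } j \in S, \qquad |z_j| < c \lambda \ \text{ for } j \notin S,
\qquad \text{where } \bz = n^{-1} \bX^T (\by - \bX \tbbeta).
\end{equation}
The closest earlier statement that we know is Theorem 2.1(2) of Zhou, Pan and Xiu (2021). For an $\ell$-strongly convex loss with the $L_0$-penalty, they show that a fixed point of the proximal gradient map with step size above $1/\ell$ is the unique global minimizer. With $\ell = c^2$, their fixed-point condition is (\ref{eq:gap}). Strong convexity requires $p \leq n$, although their argument adapts readily to sparse directions. To reach Theorem \ref{thm:main} along that route, one would also compute the proximal map of $p_{H,\lambda}$, or relate the minimizers for the two penalties as in Soubies, Blanc-F\'eraud and Aubert (2015). Lemma \ref{lem:scalar} makes both the proximal maps and this transfer unnecessary.

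Global optimality of the oracle estimator has also been studied directly. Kim, Choi and Oh (2008) proved it for the SCAD when $p \leq n$. Zhang and Zhang (2012) developed a general theory of global solutions for $p > n$, including the $L_0$-penalty, and the use of the oracle residual to measure the noise appears there. Carlsson, Gerosa and Olsson (2018) treated both of our penalties through convex envelopes and an analysis of stationary points; see Chirinos-Rodr\'iguez, F\'evotte and Soubies (2025) for more general relaxations. These works address questions that we leave aside, such as local minimizers and minimization without a size constraint.

We turn to the shrinkage effect. Let $\bX_1$ consist of the columns selected by $\hbbeta$. For a ridge parameter $t \geq 0$, denoted by $\lambda_1$ in ZFL, the refitted estimator is
\begin{equation} \label{eq:refit}
\refit = (\bX_1^T \bX_1 + t I)^{-1} \bX_1^T \by
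\end{equation}
on $\supp(\hbbeta)$ and zero elsewhere. Its $L_2$-risk and prediction risk are
\[
R_0(t) = E \|\refit - \bbeta_0\|_2^2, \qquad R_1(t) = n^{-1} E \|\bX(\refit - \bbeta_0)\|_2^2.
\]
Let $d_1, \ldots, d_s$ be the eigenvalues of $\bX_0^T \bX_0$, and let $\theta_1, \ldots, \theta_s$ be the coordinates of $(\beta_{0,j})_{j \in S}$ in a corresponding orthonormal eigenbasis. For $k = 0, 1$, put
\begin{equation} \label{eq:f}
f_k(t) = \sum_{j=1}^s \Big(\frac{d_j}{n}\Big)^k \frac{t^2 \theta_j^2 + \sigma^2 d_j}{(d_j + t)^2}, \qquad
t_k^* = \sigma^2 \frac{\sum_j d_j^{k-2}}{\sum_j \theta_j^2 d_j^{k-2}}.
\end{equation}
By the usual decomposition into squared bias and variance (Hoerl and Kennard, 1970), $f_0$ and $f_1$ are the two risks of ridge regression on the true model. Since $\sum_j \theta_j^2 = B^2$, we have
\begin{equation} \label{eq:sandwich}
s \sigma^2 B^{-2} \kappa^{k-2} \ \leq\ t_k^* \ \leq\ s \sigma^2 B^{-2} \kappa^{2-k}, \qquad \kappa = \max_j d_j \big/ \min_j d_j.
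\end{equation}
The effect of selection errors will be measured by $\rho = \widetilde p^{\,1/2 - c_2^2/(4\sigma^2)}$, which satisfies $\pi_1^{1/2} \leq \rho \leq n^{-2}$.

\begin{theorem} \label{thm:risk}
Suppose that Conditions \ref{c1}--\ref{c3} and (\ref{eq:oldrange}) hold. For $k = 0, 1$ and all large $n$, the risk $R_k$ attains its minimum on $[0, \infty)$, and any minimizer $t_k$ has the following properties:
\begin{itemize}
\item[\emph{(a)}] \emph{(Optimal ridge parameter).} $t_k = t_k^* + O(s^2 n^{-1} B^{-4}) + O(n \rho B^{-1})$.
\item[\emph{(b)}] \emph{($L_2$-risk and prediction risk).} $R_k(t_k) = f_k(t_k) + O(\rho)$, and $f_k(t_k)$ is of exact order $s/n$.
\item[\emph{(c)}] \emph{($L_q$-risks).} At $t = t_0$, we have $E \|\refit - \bbeta_0\|_q^q = O(s n^{-q/2})$ for $1 \leq q \leq 2$, and $E \|\refit - \bbeta_0\|_\infty = O(\sqrt{s/n})$.
\end{itemize}
If in addition
\begin{equation} \label{eq:size}
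\rho B^3 = O(s^2/n^2),
\end{equation}
then the remainders in (a) and (b) are $O(s^2 n^{-1} B^{-4})$ and $O(s^2 n^{-2} B^{-2})$, respectively, and $t_k > 0$ for large $n$.
\end{theorem}

Under (\ref{eq:size}), these statements and (\ref{eq:sandwich}) give the conclusions of Theorem 2 of ZFL. Restriction (\ref{eq:size}) does not appear in the statement of that theorem. Its proof, however, takes $c_2$ so large relative to the signal size that $\rho B^2$ is at most of order $s^2 n^{-2} B^{-2}$ (see the bound on $I_3$ in their Supplementary Material), and this implies (\ref{eq:size}). The restriction holds automatically if $B = O(s^{2/3})$, and hence whenever the coefficients are bounded. The orders of the minimum risks in (b) and (c) do not require it.

\section{An orthogonal design example} \label{sec:example}

Without some restriction on $B$, the last term in Theorem \ref{thm:risk}(a) cannot be dropped. Take $\bX = n^{1/2} I_n$ and $c = c_3 = 1$, so that $M = \infty$. Let $\bbeta_0 = (B, 0, \ldots, 0)^T$ and $\lambda = 2\eta$. The hypotheses of Theorem \ref{thm:risk} hold for large $B$, and both sides of (\ref{eq:sandwich}) equal $\sigma^2/B^2$. Here $\hbbeta$ is obtained by hard-thresholding $n^{-1/2} \by$ at $\lambda$, and $\refit = \hbbeta/(1 + t/n)$. The risk is quadratic in $(1 + t/n)^{-1}$, so
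\[
1 + t_0/n = E \|\hbbeta\|_2^2 \big/ (B\, E \widehat\beta_1)
\]
provided that the right side is at least one.

Fix $n$ and let $B \to \infty$. Gaussian tail bounds give $E \widehat\beta_1 = B + o(B^{-1})$ and $E \widehat\beta_1^2 = B^2 + \sigma^2/n + o(1)$, while $v_n = \sum_{j \geq 2} E \widehat\beta_j^2$ is positive and does not depend on $B$. Hence $B^2 t_0 \to \sigma^2 + n v_n$, and so $n B^4 (t_0 - t_0^*) \to \infty$. If $B = B_n$ grows quickly enough with $n$, then $t_0 - t_0^*$ is therefore not $O(s^2 n^{-1} B^{-4})$.

\appendix

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

We first identify $\hbbeta$ with $\tbbeta$ and then bound the losses of $\tbbeta$.

\medskip
\noindent\textbf{Part 1: Identification of the minimizer.}
Let $\Pi$ be the orthogonal projection onto the column space of $\bX_0$. The vector $\bz$ in (\ref{eq:gap}) equals $n^{-1} \bX^T (I_n - \Pi) \bveps$ and vanishes on $S$. The $p$ variables
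\[
c (\tbeta_j - \beta_{0,j}), \quad j \in S, \qquad \text{and} \qquad z_j, \quad j \notin S,
\]
are centered Gaussian with variances at most $\sigma^2/n$, because $\bX_0^T \bX_0 \succeq c^2 n I_s$ and $\|(I_n - \Pi) \bx_j\|_2^2 \leq n$. Let $\cE$ be the event that none of them exceeds $\eta$ in absolute value. The bound $P\{|N(0,1)| > x\} \leq (2/\pi)^{1/2} x^{-1} e^{-x^2/2}$ and a union bound give $P(\cE^c) \leq \pi_1$. On $\cE$, it follows from (\ref{eq:range}) that $c |\tbeta_j| \geq c\, b_0 - \eta > \lambda$ for $j \in S$ and $|z_j| \leq \eta < c \lambda$ for $j \notin S$. Thus (\ref{eq:gap}) holds. In particular, $\tbbeta$ has support $S$ and total penalty $s \lambda^2/2$.

Take any $\bbeta \in \mathbb{S}_{M/2}$ and put $\bdelta = \bbeta - \tbbeta$, so that $\|\bdelta\|_0 < M$ and $\delta_j = \beta_j$ for $j \notin S$. By (\ref{eq:spark}) and Lemma \ref{lem:scalar} with $a = c$,
\begin{align}
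2Q(\bbeta) - 2Q(\tbbeta)
&= n^{-1} \|\bX \bdelta\|_2^2 - 2 \sum_{j \notin S} z_j \delta_j + 2 \sum_{j=1}^p p_\lambda(|\beta_j|) - s \lambda^2 \nonumber \\
&\geq \sum_{j \in S} \big\{ c^2 \delta_j^2 - (\lambda - c |\beta_j|)_+^2 \big\}
 + 2 \sum_{j \notin S} (c \lambda - |z_j|)\, |\delta_j|. \label{eq:key}
\end{align}
For $j \in S$ we have $\lambda - c |\beta_j| < c |\tbeta_j| - c |\beta_j| \leq c |\delta_j|$, and for $j \notin S$ we have $c \lambda - |z_j| > 0$. So the $j$th term in (\ref{eq:key}) is zero if $\delta_j = 0$ and positive otherwise. Since $\tbbeta \in \mathbb{S}_{M/2}$, this proves (a) on $\cE$.

\medskip
\noindent\textbf{Part 2: Prediction and estimation losses.}
Let $\cE' = \{\|n^{-1} \bX_0^T \bveps\|_\infty \leq \eta'\}$. The same tail bound gives $P(\cE'^c) \leq \pi_2$. The vector $\bh = \tbbeta - \bbeta_0$ is supported in $S$ and satisfies $\bX \bh = \Pi \bveps$. Hence, on $\cE'$,
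\[
c^2 \|\bh\|_2^2 \ \leq\ n^{-1} \|\bX \bh\|_2^2 \ =\ n^{-1} \bveps^T \bX \bh \ \leq\ \eta' \sqrt{s}\, \|\bh\|_2.
\]
This gives $\|\bh\|_2 \leq c^{-2} \eta' \sqrt{s}$, and then $n^{-1/2} \|\bX \bh\|_2 \leq c^{-1} \eta' \sqrt{s}$. Finally, $\|\bh\|_q \leq s^{1/q - 1/2} \|\bh\|_2$ for $1 \leq q \leq 2$, and $\|\bh\|_\infty \leq \|\bh\|_2$. Thus (b) and (c) hold on $\cE \cap \cE'$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:risk}} \label{app:risk}

We compare $R_k$ and its derivative with those of $f_k$, and then read off the minimizer from the first-order condition. Both values of $k$ are treated together. The letter $C$ denotes constants depending only on $c$, $c_3$, $\sigma$ and the lower bound on $B$. Write
\[
\bZ = n^{-1/2} \bX, \quad V = n^{-1/2} \|\bveps\|_2, \quad u = t/n, \quad R(u) = R_k(nu), \quad F(u) = f_k(nu),
\]
and let $\bgamma(u)$ be the estimator (\ref{eq:refit}) with $t = nu$.

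\medskip
\noindent\textbf{Part 1: Comparison with ridge regression on the true model.}
We begin with a bound that holds for every $\bveps$. Put $\bh = \hbbeta - \bbeta_0$. Since $\lambda < c\, b_0/\sqrt2$, Lemma \ref{lem:scalar} with $a = c/\sqrt2$ gives $2 p_\lambda(|\widehat\beta_j|) \geq \lambda^2 - c^2 h_j^2/2$ for $j \in S$. Therefore
\[
0 \geq 2Q(\hbbeta) - 2Q(\bbeta_0)
\geq \|\bZ \bh\|_2^2 - 2V \|\bZ \bh\|_2 - \tfrac12 c^2 \|\bh\|_2^2
\geq \tfrac12 \|\bZ \bh\|_2^2 - 2V \|\bZ \bh\|_2.
\]
So $\|\bZ \bh\|_2 \leq 4V$ and $n^{-1/2} \|\by - \bX \hbbeta\|_2 \leq 5V$. The least-squares fit $\bgamma(0)$ has a residual no larger than that of $\hbbeta$. Hence $\|\bZ(\bgamma(0) - \bbeta_0)\|_2 \leq 6V$, and $\|\bgamma(0) - \bbeta_0\|_2 \leq 6V/c$ by (\ref{eq:spark}).

On $\supp(\hbbeta)$ we have $\bgamma(u) = (G + uI)^{-1} G \bgamma(0)$, where $G = n^{-1} \bX_1^T \bX_1$ has its eigenvalues in $[c^2, c_3^2]$; if this support is empty, $\bgamma(u) = \mathbf{0}$. Thus $u \|\bgamma(u)\|_2$ and $\|\bgamma'(u)\|_2$ are at most $C \|\bgamma(0)\|_2$. As $B$ is bounded below, we obtain for all $u \geq 0$
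\begin{equation} \label{eq:path}
u \|\bgamma(u)\|_2 + \|\bgamma'(u)\|_2 \leq C (1 + V) B, \qquad
\|\bgamma(u) - \bbeta_0\|_2 \leq C (1 + V)(1 + uB),
\end{equation}
the second bound following by integration of $\bgamma'$. Ridge regression on the true model also satisfies (\ref{eq:path}), since $\|\tbbeta - \bbeta_0\|_2 \leq V/c$.

Any $\bv$ supported in $\supp(\hbbeta) \cup S$ has $\|\bZ \bv\|_2 \leq 2 c_3 \|\bv\|_2$. So for both ridge estimators, the squared loss is at most $C (1+V)^2 (1 + uB)^2$ and its derivative in $u$ is at most $C (1+V)^2 B (1 + uB)$ in absolute value. This justifies differentiation under the expectation. The two estimators coincide on the event $\cE$ of Section \ref{app:main}, and $E\{(1+V)^2 1_{\cE^c}\} \leq C \rho$ by the Cauchy--Schwarz inequality. Consequently,
\begin{equation} \label{eq:compare}
|R(u) - F(u)| \leq C \rho (1 + uB)^2, \qquad |R'(u) - F'(u)| \leq C \rho B (1 + uB).
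\end{equation}

\medskip
\noindent\textbf{Part 2: The optimal ridge parameter and the minimum risk.}
By (\ref{eq:compare}), $R(0) = O(s/n) = o(1)$. By (\ref{eq:path}), there is a constant $K$ such that $E \|\bgamma(u)\|_2 \leq B/2$ for $u \geq K$, and then $R(u) \geq c^2 B^2/4$ by (\ref{eq:spark}) and Jensen's inequality. For large $n$, the minimum of $R$ is therefore attained, and only in $[0, K]$.

Put $g_j = d_j/n \in [c^2, c_3^2]$ and $w_j(u) = g_j^{k+1}/(g_j + u)^3$. Differentiating (\ref{eq:f}) gives
\[
F'(u) = 2 A(u) \{u - \phi(u)\}, \qquad A(u) = \sum_j w_j(u) \theta_j^2, \qquad \phi(u) = \frac{\sigma^2 \sum_j w_j(u)}{n A(u)}.
\]
Let $u_* = \phi(0) = t_k^*/n$, which is of exact order $s/(nB^2)$ by (\ref{eq:sandwich}). Since $(1 + u/c^2)^{-3} \leq w_j(u)/w_j(0) \leq 1$, we have $A(u) \geq B^2/C$ and $|\phi(u) - u_*| \leq C u_* u$ on $[0, K]$.

Now let $u$ minimize $R$. Either $R'(u) = 0$, or $u = 0$ and $F'(0) < 0 \leq R'(0)$. In both cases $|F'(u)| \leq |R'(u) - F'(u)|$, so (\ref{eq:compare}) yields
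\[
|u - u_*| \leq C (u_* + \rho)\, u + C \rho/B.
\]
As $u_* + \rho \to 0$, this first gives $u = O(u_* + \rho/B)$. Substituting back and using $u_* = O(1/B)$, we get $u - u_* = O(u_*^2 + \rho/B)$, which is (a) after multiplication by $n$.

It also follows that $uB = O(s/n)$. Hence $R(u) = F(u) + O(\rho)$ by (\ref{eq:compare}). In $F(u)$, the squared bias is $O(u^2 B^2) = o(s/n)$ and the variance is of exact order $s/n$. This proves (b). Under (\ref{eq:size}), we have $n \rho B^{-1} = O(s^2 n^{-1} B^{-4}) = o(t_k^*)$ and $\rho = O(s^2 n^{-2} B^{-2})$, which proves the final assertion of the theorem.

\medskip
\noindent\textbf{Part 3: The $L_q$-risks.}
Let $\be = \bgamma(t_0/n) - \bbeta_0$. This vector has at most $s$ nonzero components on $\cE$. It always has at most $n$, because fewer than $M$ columns of $\bX$ are linearly independent. Also $\|\be\|_2 \leq C(1 + V)$ by (\ref{eq:path}) and Part 2. H\"older's and Jensen's inequalities now give, for $1 \leq q \leq 2$,
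\[
E \|\be\|_q^q \leq s^{1 - q/2} R_0(t_0)^{q/2} + C n^{1 - q/2} \rho = O(s n^{-q/2}),
\]
and $E \|\be\|_\infty \leq R_0(t_0)^{1/2} = O(\sqrt{s/n})$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:scalar}}

Since $p_{H,\lambda}$ is nondecreasing, $p_{H_0,\lambda}(t) \geq p_{H,\lambda}(t) \geq p_{H,\lambda}(at)$, which is the first inequality. The second follows from $(\lambda - at)_+^2 \leq (\lambda - at)^2$. \hfill$\Box$

\end{document}
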